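\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rmin}[1]{r^{\min}_{#1}}
\newcommand{\rmax}[1]{r^{\max}_{#1}}
\newcommand{\lmax}{\ell^{\max}}
\newcommand{\GC}[1]{(\mathrm{GC}_{#1})}
\DeclareMathOperator{\supp}{supp}

\title{Observability inequalities and convergence rate of a back and forth
observer for a PDE model of crystallization}
\author{Claude}
\date{Autonomous unpublished manuscript}

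\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the Particle Size Distributions (PSDs) of several
populations of spheroidal crystals, with known shapes and growth rates, from
their common Chord Length Distribution (CLD). Brivadis and Sacchelli proved
approximate observability for two shapes with proportional power-law growth
rates, under a condition on the minimal radii. We prove an observability
inequality: the $L^2$ norm of the cumulative CLD controls the $H^{-s}$ norm of
the state. For two different shapes with those growth rates, it holds without
any condition on the radii, with an explicit $s\in\{2,5/2\}$. This exponent is
optimal when an open interval of seeds stays in both size ranges. The
inequality extends to any number of different shapes and to smooth,
non-proportional growth rates, under conditions on the characteristics that
hold generically with $s=2$. For data of suitable Sobolev regularity, we deduce
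H\"older stability and a polynomial convergence rate for a Back and Forth
Nudging (BFN) algorithm.
\end{abstract}

\section{Introduction}

The quality of a crystalline product depends on its Particle Size Distribution
(PSD), but common in situ probes only return a Chord Length Distribution (CLD).
Passing from the CLD to the PSD is an ill-posed inverse problem
\cite{Agimelen,Worlitschek}. When several polymorphs share the reactor, their
contributions to the CLD add up, and a single measurement cannot in general
separate them. One then has to use the evolution of the crystals. For this to
be useful with noisy data, one needs to know how errors on the CLD propagate to
the PSDs.

This approach was developed by Brivadis, Sacchelli and their coauthors.
\textit{(i)} In \cite{BASG}, Back and Forth Nudging (BFN) is studied for
time-varying systems, and the crystallization model is shown not to be exactly
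observable.
\textit{(ii)} In \cite{BS1}, the CLD of spheroids is computed, and a mixture of
spheres and elongated spheroids with size-independent growth is treated.
\textit{(iii)} The closest result to ours is \cite[Theorem 3.2]{BS2}. It states
that a zero CLD forces zero PSDs, for two shapes, $H^2$ data and growth rates
$g_if(t)r^{-m}$, under a condition linking the shapes to the minimal radii.
These results are qualitative. We know of no stability estimate, and of no rate
of convergence of the observer, for the multi-shape problem.

This paper improves on \cite[Theorem 3.2]{BS2} in three ways.
\textit{(a)} In the setting of that theorem, we replace uniqueness by an
observability inequality with a finite loss of derivatives, valid for all $L^2$
data. For different shapes, no condition on the radii is needed. The loss is
optimal when an open interval of seeds stays in both size ranges
(Theorem~\ref{th:two}).
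\textit{(b)} Under explicit conditions on the characteristics, we prove the
inequality for any number of different shapes, each with its own size range and
its own smooth growth rate $G_i(t,r)$ (Theorem~\ref{th:main}). These conditions
are generic (Corollary~\ref{cor:ex}).
\textit{(c)} For regular data, we obtain H\"older stability and a rate for BFN
(Corollary~\ref{cor:holder} and Theorem~\ref{th:bfn}).

The proof in \cite{BS2} compares Taylor coefficients of the CLD at zero chord
length. We follow instead the singularities of the CLD kernel as they move with
the crystals. Several ingredients are borrowed. Writing size unfolding as a
multiplicative convolution is classical in stereology \cite{JJV,KB}. So is the
ellipticity of backprojection in integral geometry \cite{GS}. Separating
transported quantities by their speeds is a familiar idea; see \cite{Simpore}
for a recent use with local observations. Our geometric condition, and the
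compactness--uniqueness argument for autonomous rates, are modeled on those of
Bardos, Lebeau and Rauch \cite{BLR}.

\section{Evolution model and CLD}

We use the model of \cite{BS2}, with $N\geq1$ populations, called shapes. A
crystal of shape $i$ is a spheroid with equatorial radius
$r\in I_i=[\rmin{i},\rmax{i}]$, where $0<\rmin{i}<\rmax{i}$, and polar radius
$\eta_ir$, where $\eta_i>0$. Set $M_i=\max\{1,\eta_i\}$. On $[0,T]\times I_i$,
the PSD $\psi_i$ satisfies
\begin{equation}\label{syst}
\partial_t\psi_i+G_i(t,r)\,\partial_r\psi_i=0,\qquad \psi_i(t,\rmax{i})=0 .
\end{equation}
Both the seeds $\psi_i(0,\cdot)$ and the nucleation at $\rmin{i}$ are unknown.
A \emph{characteristic} of shape $i$ is a solution of $\dot\rho=G_i(t,\rho)$.
We consider two classes of growth rates.
\begin{itemize}
\item[(A)] $G_i(t,r)=f(t)h_i(r)$, where $f\in C^0([0,T])$ is not identically
zero and $h_i\in C^\infty(I_i)$ has no zero.
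\item[(B)] $G_i\in C^\infty([0,T]\times I_i)$, and $G_i(\cdot,\rmin{i})$,
$G_i(\cdot,\rmax{i})$ have finitely many zeros. Moreover, for $i\neq j$, no
characteristics $\rho_i$ in $I_i$ and $\rho_j$ in $I_j$ satisfy
$M_i\rho_i=M_j\rho_j$ on a time interval of positive length.
\end{itemize}

As in \cite{BS2}, future nuclei are stored in the initial condition, at radii
below $\rmin{i}$. To do so, fix an extension of $G_i$ to $[0,T]\times\R$ that
is independent of $r$ near $+\infty$ and near $-\infty$. In case (A) we extend
$h_i$ smoothly and without zeros, and in case (B) we extend $G_i$ smoothly. Let
$\rho_i(t,y)$ be the characteristic with $\rho_i(0,y)=y$. We call $y$ its
\emph{label}. Define $b_i(t)$ by $\rho_i(t,b_i(t))=\rmin{i}$, and set
\[
y_i^-=\min_{[0,T]}b_i,\qquad y_i^0=\max_{[0,T]}b_i,\qquad
y_i^+=\max\{y:\ \rho_i(t,y)\leq\rmax{i}\text{ for all }t\in[0,T]\}.
\]
Labels below $y_i^-$ never enter $I_i$. Labels above $y_i^+$ carry no crystal,
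by the boundary condition in \eqref{syst}. The state space is therefore
\[
X=\prod_{i=1}^N L^2(y_i^-,y_i^+),
\]
whose elements are extended by zero. The solution with initial state
$z=(z_i)\in X$ is given by $\psi_i(t,\rho_i(t,y))=z_i(y)$. The crystals present
in the reactor are described by
$\bar\psi_i(t)=\mathbf 1_{\{r>\rmin{i}\}}\psi_i(t)$, which is supported in
$I_i$. In case (A), the choice of extension only affects the labeling, so these
are the same PSDs as in \cite{BS2}, where $h_i$ is extended by constants. Two
smooth extensions of $h_i$ differ by a smooth relabeling.

A label is \emph{trapped} if its characteristic stays in $I_i$ during $[0,T]$.
The trapped labels form the interval $[y_i^0,y_i^+]$, which may be empty.

For $\sigma\geq0$ we use the norm of $\prod_iH^{-\sigma}(y_i^-,\infty)$, namely
\[
\|z\|_{-\sigma}=\sum_{i=1}^N\sup\Big\{|\langle z_i,\varphi\rangle|:\
\varphi\in C_c^\infty(y_i^-,\infty),\ \|\varphi\|_{H^\sigma(\R)}\leq1\Big\}.
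\]
By density, any $\varphi\in H^\sigma(\R)$ supported in $[y_i^-,\infty)$ may
serve as a test function. We refer to \cite{Triebel} for interpolation, compact
embeddings and changes of variables in Sobolev spaces on intervals.

Let $\lmax=2\max_iM_i\rmax{i}$ and $Y=L^2(0,\lmax)$. The measurement is the
cumulative CLD $Q(t)\in Y$, modeled in \cite{BS1,BS2} by
\begin{gather}
Q(t,\ell)=\sum_{i=1}^N\int_{I_i}k_i(\ell,r)\psi_i(t,r)\dd r,\label{eq:Q}\\
k_i(\ell,r)=1-\mathbb E\sqrt{\Big(1-\frac{\ell^2}{4r^2}\alpha_{\eta_i}\Big)_+},
\qquad
\alpha_\eta=\frac{\cos^2\phi}{\cos^2\theta+\eta^2\sin^2\theta}+\sin^2\phi .
\label{eq:k}
\end{gather}
Here $(\phi,\theta)\in[0,2\pi]\times[0,\pi]$ has law
$\frac{\sin\theta}{4\pi}\dd\phi\dd\theta$. Below, $c$ and $C$ denote positive
constants independent of $z$ and $t$.

\section{Observability analysis}

Set $W(T)=\int_0^T\|Q(t)\|_Y^2\dd t$. Approximate observability means that
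$W(T)>0$ for all $z\neq0$. We study a stronger property.

\begin{definition}
The system is \emph{observable with loss $s\geq0$} if there is $\kappa>0$ such
that
\begin{equation}\label{eq:obs}
W(T)\geq\kappa\|z\|_{-s}^2\qquad\text{for all }z\in X.
\end{equation}
\end{definition}

Exact observability would be the case $s=0$. We will assume that
\begin{equation}\label{eq:dist}
\text{the pairs }(\eta_i,\rmin{i}),\ 1\leq i\leq N,\text{ are distinct.}
\end{equation}
This is automatic when the $\eta_i$ are distinct.

We will see that $k_i(\cdot,r)$ is singular only at the two diameters $2r$ and
$2\eta_ir$. Accordingly, a \emph{front} is a pair $F=(i,\lambda)$ with
$\lambda\in\{1,\eta_i\}$. Its \emph{order} and its \emph{speed} are
\[
d_F=\begin{cases}3/2&\text{if }\eta_i=1,\\
2&\text{if }\lambda=1\neq\eta_i,\\
5/2&\text{if }\lambda=\eta_i\neq1,\end{cases}
\qquad
V_F(t,\ell)=2\lambda\,G_i\Big(t,\frac{\ell}{2\lambda}\Big)
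\quad\text{for }\ell\in2\lambda I_i .
\]
Let $\Sigma$ be the finite set of lengths $2\lambda\rmin{i}$, where
$(i,\lambda)$ ranges over all fronts.

\begin{definition}
A point $(t,r)\in[0,T]\times(\rmin{i},\rmax{i})$ is \emph{$s$-visible} for
shape $i$ if there is a front $F=(i,\lambda)$ with $d_F\leq s$ such that
$\ell=2\lambda r\notin\Sigma$ and
\[
V_{F'}(t,\ell)\neq V_F(t,\ell)\quad\text{for every front }
F'=(j,\lambda')\neq F\text{ with }d_{F'}\leq d_F\text{ and }\ell\in2\lambda'I_j .
\]
The \emph{geometric condition} $\GC{s}$ holds if, for every shape, the
characteristic of every trapped label meets an $s$-visible point.
\end{definition}

The set of $s$-visible points is relatively open. A characteristic that meets
it therefore does so at some time in $(0,T)$.

\begin{theorem}\label{th:main}
Let $N\geq1$ and $s\in\{3/2,2,5/2\}$. Assume \eqref{eq:dist}, $\GC{s}$, and
either \textup{(A)} or \textup{(B)}. Then the system is observable with
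loss~$s$.
\end{theorem}

For the growth rates of \cite{BS2} we obtain a more precise statement.

\begin{theorem}\label{th:two}
Let $N=2$ and $G_i=g_if(t)r^{-m}$, with $g_i\neq0$, $m\in\R\setminus\{-1\}$,
and $f$ continuous and not identically zero. Assume \eqref{eq:dist} and
$(\eta_1,g_1)\neq(\eta_2,g_2)$; both hold if $\eta_1\neq\eta_2$. Then the
system is observable with loss
\[
s=\begin{cases}3/2&\text{if }\eta_1=\eta_2=1,\\
5/2&\text{if }g_1=g_2,\ \eta_1\neq1\text{ and }\eta_2\neq1,\\
2&\text{otherwise.}\end{cases}
\]
If a nonempty open interval of labels is trapped for both shapes, no smaller
loss is possible.
\end{theorem}

The last hypothesis holds when the interiors of $I_1$ and $I_2$ meet and
$\int_0^T|f|$ is small enough.

\begin{remark}
Theorem 3.2 of \cite{BS2} asserts that $W(T)=0$ implies $z=0$. It assumes $H^2$
data, $m\in\mathbb N$, $f\in C^2$ with finitely many zeros, and
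\[
(\rmin{1})^2A(\eta_2)\neq(\rmin{2})^2A(\eta_1),\qquad A(\eta)=\max\{1,\eta^{-2}\}.
\]
This condition implies \eqref{eq:dist}. The case $(\eta_1,g_1)=(\eta_2,g_2)$ is
set aside at the end of its proof. Hence Theorem~\ref{th:two} contains that
result.
\end{remark}

\begin{corollary}\label{cor:ex}
Let $N\geq1$ and assume \eqref{eq:dist}. The system is observable with loss $2$
in each of the following cases.
\begin{itemize}
\item[(i)] \textup{(A)} holds, and for $i\neq j$ the functions $h_i$ and $h_j$
agree on no nonempty open subinterval of $I_i\cap I_j$.
\item[(ii)] $G_i=g_i(\gamma(t)-\gamma_i)r^{-m}$, where $g_i\neq0$, $m\in\R$,
the concentration $\gamma$ is smooth and strictly monotone, and the
solubilities $\gamma_i$ are distinct constants.
\item[(iii)] $G_i=G_i^0(t,r)+p_i(t)$, where the $G_i^0$ are arbitrary smooth
functions, for Lebesgue-almost every $N$-tuple $(p_i)$ of polynomials of degree
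at most $2$.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:holder}
Assume that \eqref{eq:obs} holds, and let $k>0$. For all
$z\in\prod_iH^k(y_i^-,y_i^+)$,
\begin{equation}\label{eq:holder}
\|z\|_X\leq C\,\|z\|_{H^k}^{\frac{s}{k+s}}\;W(T)^{\frac{k}{2(k+s)}} .
\end{equation}
If moreover \eqref{eq:dist} holds, $s=2$ and no $\eta_i$ equals $1$, then for
all $z\in X$,
\begin{equation}\label{eq:equiv}
c\,W(T)\leq\sum_{i=1}^N\int_0^T\|\bar\psi_i(t)\|_{H^{-2}(\R)}^2\dd t\leq C\,W(T).
\end{equation}
\end{corollary}

The proofs take five steps. We describe the kernel, control the terms created
at the minimal radii, and prove \eqref{eq:obs} up to a compact remainder. We
then remove the remainder, and finally treat optimality and the special cases.

\medskip
\noindent\textbf{Step 1:} Singularities of the kernel.

Let $w(x)=1-\sqrt{(1-e^{2x})_+}$, let $\nu_i$ be the law of
$-\frac12\log\alpha_{\eta_i}$, and set $w_i=w*\nu_i$. Then
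$k_i(\ell,r)=w_i(\log\frac{\ell}{2r})$, and \eqref{eq:Q} becomes
\begin{equation}\label{eq:conv}
Q(t,2e^x)=\sum_i\big(w_i*v_i(t)\big)(x),\qquad v_i(t,x)=e^x\bar\psi_i(t,e^x).
\end{equation}

\begin{lemma}\label{lem:kernel}
\textup{(i)} If $\eta_i=1$, then $\nu_i$ is the Dirac mass at $0$. Otherwise,
$\nu_i$ is carried by the interval with endpoints $0$ and $\log\eta_i$. Its
density there is $m_i(x)=|x|^{-1/2}a_i(x)$, where $a_i$ is positive and
real-analytic on all of $\R$.

\textup{(ii)} For every $\delta>0$, one can write
\[
w_i=w_i^\infty+\sum_{F=(i,\lambda)}w_F(\cdot-\log\lambda).
\]
Here $w_i^\infty$ is smooth and bounded with all its derivatives, and $w_F$ is
real, continuous and supported in $[-\delta,\delta]$. The Fourier transform
$\hat w_F$ is a classical symbol of order $-d_F$, with
$\hat w_F(\xi)=c_F\xi^{-d_F}+O(\xi^{-d_F-1})$ as $\xi\to+\infty$ and
$c_F\neq0$.
\end{lemma}

\begin{proof}
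(i) We have $\alpha_1=1$. Let $\eta=\eta_i\neq1$ and $a=\eta^2-1$. The vector
$n=(\sin\theta\cos\phi,\sin\theta\sin\phi,\cos\theta)$ is uniform on the
sphere, and \eqref{eq:k} gives
\[
\frac1{\alpha_\eta}=1+aU,\qquad U=\frac{n_1^2}{1+an_2^2}\in[0,1].
\]
Write $n_2=\sqrt{1-n_1^2}\cos\beta$. Then $|n_1|$ and $\beta$ are independent,
and uniform on $[0,1]$ and $[0,2\pi]$. Solving $U\leq u$ for $|n_1|$ yields
\[
\mathbb P(U\leq u)=\frac1{2\pi}\int_0^{2\pi}
\Big(\frac{u(1+a\cos^2\beta)}{1+au\cos^2\beta}\Big)^{1/2}\dd\beta,
\qquad 0\leq u\leq1 .
\]
Differentiating and substituting $u=(e^{2x}-1)/a$, we find
\[
m_i(x)=\frac{e^{2x}}{2\pi\sqrt{|a|\,|e^{2x}-1|}}\int_0^{2\pi}
\frac{(\sin^2\beta+\eta^2\cos^2\beta)^{1/2}}
{(\sin^2\beta+e^{2x}\cos^2\beta)^{3/2}}\dd\beta ,
\]
which has the stated form.

(ii) Let $\zeta\in C_c^\infty(\R)$ with $\zeta(0)\neq0$, and let $p>-1$. The
Fourier transform of $\zeta(x)x_\pm^p$ is a classical symbol of order $-p-1$
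with nonzero leading coefficient. This follows from Taylor's formula and
\cite[Example 7.1.17]{Hormander}. Up to a smooth function that is bounded with
all its derivatives, $w$ is such a term with $p=1/2$. If $\eta_i\neq1$, then,
up to a function in $C_c^\infty$, $\nu_i$ is the sum of such a term with
$p=-1/2$ and of the translate by $\log\eta_i$ of such a term with $p=0$. All
the functions $\zeta$ can be supported in $[-\delta/2,\delta/2]$. Convolution
multiplies the symbols, which gives the orders $-3/2$, $-2$ and $-5/2$.
\end{proof}

In particular, \eqref{eq:conv} and Plancherel's formula give
\begin{equation}\label{eq:upper}
\|Q(t)\|_Y\leq C\sum_i\|\bar\psi_i(t)\|_{H^{-d_{(i,1)}}(\R)} .
\end{equation}

\medskip
\noindent\textbf{Step 2:} Boundary terms.

Truncation at $\rmin{i}$ is unbounded on $H^{-s}$. The next lemma shows that
the CLD itself controls the resulting terms.

\begin{lemma}\label{lem:bdry}
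Assume \eqref{eq:dist}. For every integer $K\geq1$, all $z\in X$ and all
$t\in[0,T]$,
\[
\sum_i\|\bar\psi_i(t)\|_{H^{-K}(\R)}\leq C\big(\|Q(t)\|_Y+\|z\|_{-K}\big).
\]
\end{lemma}

\begin{proof}
Set $x_j=\log\rmin{j}$ and $x_j'=x_j+\log\eta_j$. We first show that, for
polynomials $P_j$,
\begin{equation}\label{eq:indep}
\sum_jP_j(\partial_x)\,\nu_j(\cdot-x_j)=0\quad\Longrightarrow\quad
P_1=\dots=P_N=0 .
\end{equation}
For $\eta_j\neq1$, let $\Gamma_j=P_j(\partial_x)m_j(\cdot-x_j)$ on
$\R\setminus\{x_j\}$. This function is analytic. On each side of $x_j$, it is
$|x-x_j|^{-1/2}$ times a function meromorphic at $x_j$. If $P_j\neq0$, it blows
up like $|x-x_j|^{-1/2-\deg P_j}$ on both sides.

Fix $x'\in\R$ and let $\mathcal J=\{j:\eta_j\neq1,\ x_j'=x'\}$. On a small open
interval on either side of $x'$, the relation in \eqref{eq:indep} reads
\[
\Gamma^\pm(x)+|x-x'|^{-1/2}\Lambda^\pm(x)=0 .
\]
Here $\Gamma^\pm$ collects the terms with $x_j\neq x'$ and is analytic at $x'$,
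while $\Lambda^\pm$ is meromorphic at $x'$. An integer order of vanishing
cannot equal a half-integer one, so $\Gamma^+=\Gamma^-=0$ as germs. A term
enters exactly one of $\Gamma^+$, $\Gamma^-$ if and only if $j\in\mathcal J$.
Subtracting, we get $\sum_{j\in\mathcal J}\pm\Gamma_j=0$ near $x'$.

By \eqref{eq:dist}, the points $x_j$, $j\in\mathcal J$, are distinct, and they
differ from $x'$. If $P_j\neq0$ for some $j\in\mathcal J$, choose such a $j$
with $|x_j-x'|$ minimal. The last identity continues analytically from $x'$ up
to $x_j$, where exactly one term blows up. This is absurd. Since $x'$ is
arbitrary, $P_j=0$ whenever $\eta_j\neq1$. The remaining terms are derivatives
of Dirac masses at distinct points, so \eqref{eq:indep} follows.

For $\varphi\in C_c^\infty(0,\lmax)$, the function
$\K_j^*\varphi(r)=\int k_j(\ell,r)\varphi(\ell)\dd\ell$ is smooth on
$(0,\infty)$. We claim that the linear map
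\[
\varphi\longmapsto
\big((r\partial_r)^p\K_j^*\varphi(\rmin{j})\big)_{1\leq j\leq N,\ 0\leq p<K}
\in\R^{NK}
\]
is onto. Otherwise, there are polynomials $P_j$, not all zero, such that
$\sum_jP_j(\partial_x)w_j(\cdot-x_j)$ vanishes on $(-\infty,\log(\lmax/2))$.
Its derivative is $w'*\sum_jP_j(\partial_x)\nu_j(\cdot-x_j)$. This derivative
is supported in $\{x\leq\max_j\log(M_j\rmin{j})\}$, so it vanishes on $\R$. Now
$w'$ is integrable with integral $1$, and the second factor has an entire
Fourier transform. The second factor is thus zero, which contradicts
\eqref{eq:indep}.

Fix $i$ and $g\in C_c^\infty(\R)$ with $\|g\|_{H^K}\leq1$. By the claim, there
is $\varphi$, in a fixed bounded subset of a finite-dimensional space, such
that each $\tilde g_j=\delta_{ij}g-\K_j^*\varphi$ has vanishing derivatives of
orders $0,\dots,K-1$ at $\rmin{j}$. Then
\[
\langle\bar\psi_i(t),g\rangle=\langle Q(t),\varphi\rangle+
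\sum_j\big\langle\psi_j(t),\mathbf 1_{\{r>\rmin{j}\}}\zeta\tilde g_j\big\rangle ,
\]
where $\zeta\in C_c^\infty(0,\infty)$ equals $1$ on all the $I_j$. The
functions $\mathbf 1_{\{r>\rmin{j}\}}\zeta\tilde g_j$ are bounded in $H^K(\R)$.
After the substitution $r=\rho_j(t,y)$, they give test functions that are
bounded in $H^K(\R)$ and supported in $[b_j(t),\infty)\subset[y_j^-,\infty)$.
The last sum is therefore bounded by $C\|z\|_{-K}$.
\end{proof}

\medskip
\noindent\textbf{Step 3:} Separation of the fronts.

In case (A), it suffices to prove \eqref{eq:obs} for $f=1$. Indeed, the range
of $\tau(t)=\int_0^tf$ is an interval $[\tau_-,\tau_+]$ of positive length. We
have $Q(t)=\tilde Q(\tau(t))$, where $\tilde Q$ is the output for the rates
$h_i$, so
\[
\int_{\tau_-}^{\tau_+}\|\tilde Q(\tau)\|_Y^2\dd\tau\leq\|f\|_\infty W(T).
\]
The numbers $y_i^\pm$, $y_i^0$ are unchanged, and visible points are mapped to
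visible points. Moving the time origin to $\tau_-$ is a smooth relabeling. We
make this reduction whenever we prove \eqref{eq:obs} in case (A). The growth
rates are then smooth in both cases.

\begin{proposition}\label{prop:apriori}
Let the $G_i$ be smooth and $s\in\{3/2,2,5/2\}$. Under \eqref{eq:dist} and
$\GC{s}$,
\begin{equation}\label{eq:apriori}
\|z\|_{-s}\leq C\big(W(T)^{1/2}+\|z\|_{-s-1/2}\big)\qquad\text{for all }z\in X.
\end{equation}
\end{proposition}

\begin{proof}
Write $E=W(T)^{1/2}+\|z\|_{-s-1/2}$. Since $s+1/2\leq3$, Lemma~\ref{lem:bdry}
gives
\begin{equation}\label{eq:low}
\sum_j\int_0^T\|\bar\psi_j(t)\|_{H^{-3}(\R)}^2\dd t\leq CE^2 .
\end{equation}

\emph{Labels that cross the minimal radius.} Let $Z_i(y)=\int_y^\infty z_i$.
Then $Z_i(b_i(t))$ is the integral of $\bar\psi_i(t)$ against the derivative of
$\rho_i(t,\cdot)^{-1}$, which is smooth uniformly in $t$. By \eqref{eq:low},
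\[
\int_{y_i^-}^{y_i^0}Z_i^2\dd y\leq\int_0^TZ_i(b_i(t))^2\,|b_i'(t)|\dd t\leq CE^2 .
\]
An integration by parts then gives
\begin{equation}\label{eq:cross}
|\langle z_i,\varphi\rangle|\leq CE\,\|\varphi\|_{H^1}
\qquad\text{for }\varphi\in C_c^\infty(y_i^-,y_i^0).
\end{equation}

\emph{Trapped labels.} Let $y_*\in[y_i^0,y_i^+]$. Choose $t_*\in(0,T)$ at which
its characteristic is $s$-visible, by means of a front $F=(i,\lambda)$. Set
$\ell_*=2\lambda\rho_i(t_*,y_*)\in(0,\lmax)$. For $\chi\in C_c^\infty$
supported near $(t_*,y_*)$, we average the CLD along this front:
\[
B(y)=\int\chi(t,y)\,Q\big(t,2\lambda\rho_i(t,y)\big)\dd t,
\qquad\|B\|_{L^2}\leq CW(T)^{1/2}.
\]
Insert the decomposition of Lemma~\ref{lem:kernel}(ii). By \eqref{eq:low}, the
parts $w_j^\infty$ contribute at most $CE$ in $L^2$.

Consider a front $F'=(j,\lambda')$. When $\delta$ and $\supp\chi$ are small,
its contribution involves only radii near $r'=\ell_*/(2\lambda')$. It vanishes
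if $r'\notin I_j$. Otherwise $r'>\rmin{j}$, because $\ell_*\notin\Sigma$, so
$\bar\psi_j=\psi_j$ near $r'$. Define $y_*'>y_j^-$ by $\rho_j(t_*,y_*')=r'$,
and set
\[
\Phi(t,y,y')=\log\big(\lambda\rho_i(t,y)\big)-\log\big(\lambda'\rho_j(t,y')\big).
\]
Then
\[
\partial_t\Phi(t_*,y_*,y_*')=\frac{V_F(t_*,\ell_*)-V_{F'}(t_*,\ell_*)}{\ell_*}.
\]
Fix a small box around $(t_*,y_*,y_*')$ on which $\Phi$ is smooth, and on which
$\partial_t\Phi$ has no zero if it is nonzero at the center. Choose
$\zeta_{F'}\in C_c^\infty(y_j^-,\infty)$, supported in the third side of the
box and equal to $1$ near $y_*'$. After this, take $\delta$ and $\supp\chi$
small enough. The contribution of $F'$ to $B$ is then
\[
\A_{F'}z_j(y)=\iint\chi(t,y)\,w_{F'}\big(\Phi(t,y,y')\big)\,
\partial_y\rho_j(t,y')\,\zeta_{F'}(y')\,z_j(y')\dd y'\dd t .
\]
There are three cases.

(1) \emph{$F'\neq F$ and $d_{F'}\leq d_F$.} Visibility gives
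$\partial_t\Phi\neq0$. Take $\Phi$ as integration variable instead of $t$. The
integral kernel of $\A_{F'}$ becomes $\int w_{F'}(x)a(x,y,y')\dd x$, with $a$
smooth and compactly supported in $\{y'>y_j^-\}$. This kernel is smooth, so
$\|\A_{F'}z_j\|_{L^2}\leq CE$.

(2) \emph{$d_{F'}>d_F$.} Then $d_{F'}\geq d_F+1/2$. For fixed $t$, the operator
is a composition of cutoffs, smooth changes of variables, and convolution with
$w_{F'}$. It gains $d_{F'}$ derivatives, uniformly in $t$. Hence
$\|\A_{F'}z_j\|_{H^{d_F-s}}\leq C\|z\|_{-s-1/2}\leq CE$.

(3) \emph{$F'=F$.} For fixed $t$, the operator is, up to smooth factors, the
Fourier multiplier $\hat w_F$ conjugated by $y\mapsto\log\rho_i(t,y)$. By
invariance under changes of variables \cite[Section 18.1]{Hormander}, it is a
classical pseudodifferential operator of order $-d_F$, depending continuously
on $t$. So is its average $\A_F$. The principal symbol of $\A_F$ is
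\begin{equation}\label{eq:symbol}
c_F\,\xi^{-d_F}\int\chi(t,y)\,\rho_i(t,y)\,J(t,y)^{d_F}\dd t,
\qquad J=\frac{\partial_y\rho_i}{\rho_i}>0,
\end{equation}
for $\xi>0$, and its value at $-\xi$ is the complex conjugate. Take
$\chi\geq0$ with $\chi(t_*,y_*)>0$. Then $\A_F$ is elliptic near $y_*$.

Since $d_F\leq s$, the bounds above give $\|\A_Fz_i\|_{H^{d_F-s}}\leq CE$. A
local parametrix of $\A_F$ yields $\|\zeta z_i\|_{H^{-s}(\R)}\leq C_\zeta E$ for
every smooth $\zeta$ supported in a small neighborhood of $y_*$. Finitely many
such neighborhoods, together with $(-\infty,y_i^0)$, cover $[y_i^-,y_i^+]$. A
partition of unity and \eqref{eq:cross} give \eqref{eq:apriori}.
\end{proof}

\medskip
\noindent\textbf{Step 4:} Proof of Theorem~\ref{th:main}.

\begin{proof}
Suppose that \eqref{eq:obs} fails. Then there are $z^n\in X$ with
$\|z^n\|_{-s}=1$ whose outputs $Q^n$ tend to $0$ in $L^2(0,T;Y)$. By Rellich's
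theorem, a subsequence converges for $\|\cdot\|_{-s-1/2}$. By
\eqref{eq:apriori} applied to differences, it converges for $\|\cdot\|_{-s}$.
The limit $z$ is nonzero, and $z_i$ is a distribution on $(y_i^-,\infty)$
supported in $(y_i^-,y_i^+]$. We derive a contradiction in each case.

\smallskip
\emph{Case \textup{(A)}, with $f=1$.} For small $\varepsilon>0$, condition
$\GC{s}$ holds on $[\varepsilon,T-\varepsilon]$. Indeed, consider the labels
whose characteristics stay in $I_i$ during $[\varepsilon,T-\varepsilon]$ and
meet no $s$-visible point during that time. They form compact sets that
decrease to the empty set as $\varepsilon\downarrow0$, so these sets are
eventually empty. Let $\mathcal N_\varepsilon$ be the space of solutions on
$[\varepsilon,T-\varepsilon]$ with zero output. By
Proposition~\ref{prop:apriori} on that interval, its unit ball for the $H^{-s}$
norm is precompact. Hence $\mathcal N_\varepsilon$ is finite-dimensional.

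Let $u_i$ be a primitive of $1/h_i$, so that $u_i(\rho_i(t,y))=u_i(y)+t$. Take
$\varrho\in C_c^\infty(-\varepsilon,\varepsilon)$. For
$t\in[\varepsilon,T-\varepsilon]$ and $r\geq\rmin{i}$,
\[
\int\varrho(\tau)\,\psi_i^n(t+\tau,r)\dd\tau
=\int\varrho\big(u_i(r)-t-u_i(y)\big)\,|u_i'(y)|\,z_i^n(y)\dd y .
\]
Since $b_i$ is strictly monotone, the test functions on the right are supported
in a fixed closed half-line inside $(y_i^-,\infty)$. These expressions thus
converge uniformly to a smooth function $\tilde\psi_i$ of $u_i(r)-t$, which
vanishes for $r\geq\rmax{i}$. The output of $\tilde\psi=(\tilde\psi_i)$ is the
limit of $\int\varrho(\tau)Q^n(t+\tau)\dd\tau$, which is zero.

Consequently, all the time derivatives of $\tilde\psi$ belong to
$\mathcal N_\varepsilon$. So $P(\partial_t)\tilde\psi=0$ for some polynomial
$P\neq0$, that is,
\[
P(-h_i\partial_r)\,\tilde\psi_i(t,\cdot)=0\qquad\text{on }(\rmin{i},\infty).
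\]
This is a linear ODE whose leading coefficient has no zero, and
$\tilde\psi_i(t,r)=0$ for large $r$. Therefore $\tilde\psi_i=0$. Letting
$\varrho$ tend to the Dirac mass gives $z_i=0$ on $(b_i(t),\infty)$ for all
$t\in[\varepsilon,T-\varepsilon]$. Letting $\varepsilon\to0$ gives $z=0$, a
contradiction.

\smallskip
\emph{Case \textup{(B)}.} For each $j$ with $z_j\neq0$, let
$\beta_j=\max\supp z_j\in(y_j^-,y_j^+]$ and $R_j(t)=\rho_j(t,\beta_j)$. Then
$R_j\leq\rmax{j}$, and $R_j>\rmin{j}$ at some time. By (B), $R_j$ is not
identically $\rmin{j}$ or $\rmax{j}$ on any interval. Also, $b_j'$ vanishes
only where $G_j(\cdot,\rmin{j})$ does. Shrinking a time interval finitely many
times, and using the last part of (B), we find an open interval
$\mathcal I\subset(0,T)$ on which:
\begin{itemize}
\item no $b_j'$ vanishes;
\item each $R_j$ either stays below $\rmin{j}$ or stays in
$(\rmin{j},\rmax{j})$, in which case we call $j$ \emph{present};
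\item some index is present, and the values $M_jR_j$ of the present indices are
distinct.
\end{itemize}
Let $i$ be the present index with the largest $M_iR_i$. After shrinking
$\mathcal I$ again, there is $\ell_0>2M_i\rmin{i}$ such that, on $\mathcal I$,
\[
\ell_0<2M_iR_i<\lmax,\qquad 2M_jR_j<\ell_0\ \text{ for every present }j\neq i .
\]

Take $\chi\in C_c^\infty(\mathcal I)$ and $\varphi\in C_c^\infty(\ell_0,\lmax)$.
Let $q_j$ be $\K_j^*(\varphi')$, cut off smoothly beyond $\rmax{j}+1$. Since
$k_j(\ell,r)=1$ for $\ell\geq2M_jr$, we have $q_j(r)=0$ when
$2M_jr\leq\ell_0$, and we extend $q_j$ by zero to $r\leq0$. Then
\begin{gather*}
\iint\chi(t)\varphi'(\ell)Q^n(t,\ell)\dd\ell\dd t
=\sum_j\langle z_j^n,\Theta_j\rangle,\\
\Theta_j(y)=\int_{\{t:\,b_j(t)<y\}}\chi(t)\,q_j(\rho_j(t,y))\,
\partial_y\rho_j(t,y)\dd t .
\end{gather*}
Because $b_j'\neq0$ on $\mathcal I$, we may use $y-b_j(t)$ as integration
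variable. This shows that $\Theta_j\in C_c^\infty(y_j^-,\infty)$. Passing to
the limit gives $\sum_j\langle z_j,\Theta_j\rangle=0$.

For $j\neq i$ with $z_j\neq0$, the function $\Theta_j$ vanishes near
$(-\infty,\beta_j]$. If $j$ is not present, this is because $\beta_j<b_j$ on
$\mathcal I$. If $j$ is present, it is because $2M_jR_j<\ell_0$. Thus
$\langle z_i,\Theta_i\rangle=0$. In $\Theta_i$ the constraint $b_i(t)<y$ can be
dropped, since $\ell_0>2M_i\rmin{i}$. As $\chi$ is arbitrary, the transported
distribution $\psi_i(t)$ satisfies
$\langle\psi_i(t),\K_i^*(\varphi')\rangle=0$ for all $t\in\mathcal I$.

Fix such a $t$. Let $v$ be the distribution $e^x\psi_i(t,e^x)$, multiplied by a
cutoff that vanishes near $(-\infty,\log\rmin{i}]$ and equals $1$ on
$[\log\frac{\ell_0}{2M_i},\infty)$. We have shown that
\begin{equation}\label{eq:zero}
w_i'*v=0\qquad\text{on }\big(\log(\ell_0/2),\log(\lmax/2)\big).
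\end{equation}
For nonzero compactly supported distributions on $\R$, the Titchmarsh--Lions
theorem \cite[Theorem 4.3.3]{Hormander} states that the maxima of the supports
add under convolution. It applies here after cutting off $w_i'$ far to the
left. Since $\max\supp w_i'=\log M_i$, the point $\log(M_iR_i(t))$ belongs to
$\supp(w_i'*v)$. This contradicts \eqref{eq:zero}.
\end{proof}

\begin{remark}
The last argument, applied to a constant sequence, shows that (B) alone implies
approximate observability. Some hypothesis on the growth rates is needed, even
for different shapes. Indeed, take $G_1=G_2=r$ and a nonzero
$v\in C_c^\infty(\R)$, and set $v_1(0)=\nu_2*v$, $v_2(0)=-\nu_1*v$. If the size
ranges are wide enough, then $v_i(t,x)=e^tv_i(0,x-t)$, and \eqref{eq:conv}
gives $Q=0$. This is why $m=-1$ is excluded from Theorem~\ref{th:two}.
\end{remark}

\medskip
\noindent\textbf{Step 5:} Optimality and special cases.

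\begin{lemma}\label{lem:osc}
Let $U$ be a nonempty open interval of labels trapped for shape $i$, and set
$d=d_{(i,1)}$. If $U$ is also trapped for a shape $j\neq i$, with
$\rho_i=\rho_j$ on $[0,T]\times U$ and $\eta_i,\eta_j\neq1$, set $d=5/2$
instead. There are smooth states $z^\omega$, compactly supported in $U$, such
that for each $\sigma\geq0$ and all large $\omega$,
\[
\|z^\omega\|_{-\sigma}\geq c\,\omega^{-\sigma},\qquad
\|z^\omega\|_{H^\sigma(\R)}\leq C\omega^\sigma,\qquad
W(T)\leq C\omega^{-2d}.
\]
Hence \eqref{eq:obs} fails for $s<d$. If it holds with $s=d$, the exponents in
\eqref{eq:holder} are optimal.
\end{lemma}

\begin{proof}
Fix a nonzero real $\zeta\in C_c^\infty(U)$ and let
$z_i^\omega=\zeta(y)\cos(\omega y)$. Testing this function against itself gives
the lower bound. In the first case, take the other components to be zero and
use \eqref{eq:upper}.

In the second case, add the component
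$z_j^\omega=-\operatorname{Re}(c_*\zeta e^{\mathrm i\omega y})$, where
$c_*=c_{(i,1)}/c_{(j,1)}$. The output is the real part of
$(w_i-c_*w_j)*v^\omega(t)$. Here $v^\omega(t,x)=a(t,x)e^{\mathrm i\omega y(t,x)}$,
where $a(t,\cdot)\in C_c^\infty$ and $\partial_xy\geq c$, with bounds uniform
in $t$. We have $\|v^\omega(t)\|_{H^{-\sigma}}=O(\omega^{-\sigma})$. So the
smooth parts of the kernels and the fronts of order $5/2$ contribute
$O(\omega^{-5/2})$ in $Y$.

The remaining multiplier $\hat w_{(i,1)}-c_*\hat w_{(j,1)}$ is bounded, and is
$O(\xi^{-3})$ as $\xi\to+\infty$. For $\xi\leq0$, repeated integration by parts
gives $\hat v^\omega(t,\xi)=O((\omega+|\xi|)^{-p})$ for every $p$. This part
thus contributes $O(\omega^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Optimality follows from Lemma~\ref{lem:osc}. To prove \eqref{eq:obs}, take
$f=1$. Then
\[
V_{(i,\lambda)}(t,\ell)=g_i\lambda^{m+1}\,2^{m+1}\ell^{-m}.
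\]
Characteristics are strictly monotone. Each trapped one therefore has interior
points at which neither diameter lies in $\Sigma$.

If $g_1\neq g_2$, use the fronts $(i,1)$. The only other front of order at most
$2$ is $(j,1)$, $j\neq i$, and its speed is different. Hence $\GC{2}$ holds,
and $\GC{3/2}$ holds if both shapes are spheres.

If $g_1=g_2$, then $\eta_1\neq\eta_2$. When $\eta_i\neq1$, the speed of
$(i,\eta_i)$ differs from that of every other front, since $m\neq-1$. When
$\eta_i=1$, the front $(i,1)$ is the only one of order $3/2$. Hence $\GC{5/2}$
holds.

By Theorem~\ref{th:main}, one case remains: $g_1=g_2=g$ and, say,
$\eta_1\neq1=\eta_2$. Here the loss must be lowered from $5/2$ to $2$. As we
already know that $\|z\|_{-5/2}\leq CW(T)^{1/2}$, it suffices to prove
\eqref{eq:apriori} with $s=2$. We may use the same extension for both shapes,
so that $\rho_1=\rho_2=\rho$. In the proof of Proposition~\ref{prop:apriori},
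only the trapped labels of shape $1$ need a new argument.

Take $F=(1,1)$ at an interior point with $\ell_*\notin\Sigma$. The front
$(1,\eta_1)$ falls under case (2). If $F'=(2,1)$ contributes, then $\A_{F'}$ is
a classical pseudodifferential operator. Its principal symbol is
\eqref{eq:symbol} with $F'$ in place of $F$. Choose
\[
\chi=\rho^{-1}J^{-3/2}\,\partial_t\chi_0,
\]
where $\chi_0\geq0$ is smooth, has small support, and is positive at
$(t_*,y_*)$. The principal symbol of $\A_{F'}$ then vanishes identically. So
$\A_{F'}$ has order $-5/2$ and obeys the bound of case (2). The principal
symbol of $\A_F$ becomes
\[
-c_F\,\xi^{-2}\int\chi_0\,\partial_t\big(J^{1/2}\big)\dd t .
\]
It is nonzero at $y_*$, because $\partial_tJ=-(m+1)g\rho^{-m-1}J$ has a strict
sign. Thus $\A_F$ is still elliptic, and \eqref{eq:apriori} follows as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
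We check $\GC{2}$ with the fronts $(i,1)$, which need only be compared with the
fronts $(j,1)$. Call $r\in I_i$ \emph{exceptional} if $r=\rmax{i}$ or
$2r\in\Sigma$. There are finitely many such radii, and they include $\rmin{i}$.

(i) Take $f=1$. A trapped characteristic sweeps an interval of radii. The radii
that are exceptional, or satisfy $h_i=h_j$ for some $j\neq i$, form a nowhere
dense set. So $\GC{2}$ holds.

For (ii) and (iii), it suffices to prove two properties. First, $G_i(\cdot,r)$
has finitely many zeros for each exceptional $r$. Second, if $(i,\lambda)$ and
$(j,\lambda')$ are fronts with $i<j$, then no characteristics in $I_i$ and
$I_j$ satisfy $\lambda\rho_i=\lambda'\rho_j$ on an interval. These properties
contain (B). They also imply that the times at which a trapped characteristic
is not $2$-visible lie in a finite union of closed sets with empty interior,
which gives $\GC{2}$.

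(ii) Each $G_i(\cdot,r)$ has at most one zero. The difference
$V_{(i,\lambda)}-V_{(j,\lambda')}$ is $\ell^{-m}$ times an affine function of
$\gamma(t)$, and this affine function is nonzero at $\gamma_i$. The difference
thus vanishes at no more than one time.

(iii) By Sard's theorem, the first property holds for almost every constant
term of $p_i$. For the second, fix $p_i$ and set
\[
D=V_{(i,\lambda)}-V_{(j,\lambda')},\qquad
L=\partial_t+V_{(i,\lambda)}\partial_\ell .
\]
A coincidence on an interval would give a point $(t,\ell)$ where
$D=LD=L^2D=0$. These three equations determine $p_j(t)$, $p_j'(t)$ and
$p_j''(t)$, hence $p_j$, as a smooth function of $(t,\ell)$. The image of a
rectangle under a smooth map to $\R^3$ is a null set. Fubini's theorem
concludes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Interpolation between $H^{-s}(y_i^-,y_i^+)$ and $H^k(y_i^-,y_i^+)$, together
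with \eqref{eq:obs}, gives \eqref{eq:holder}. The first inequality in
\eqref{eq:equiv} follows from \eqref{eq:upper}. The second follows from
Lemma~\ref{lem:bdry} with $K=2$ and from \eqref{eq:obs}.
\end{proof}

\section{Observer and convergence rate}

The BFN algorithm \cite{AB} alternates forward and backward Luenberger
observers on $[0,T]$. For skew-adjoint generators, it converges exponentially
under exact observability \cite{RTW} and strongly under approximate
observability \cite{Haine}; see \cite{BASG} for time-varying systems.
Inequality \eqref{eq:obs} gives a polynomial rate.

Let $\Cc(t):X\to Y$ be the map $z\mapsto Q(t)$. It is an integral operator with
bounded kernel, and is continuous in $t$ for the Hilbert--Schmidt norm. Given a
gain $\mu>0$ and an initial guess $\hat z^0(0)\in X$, define for $n\geq0$
\begin{align*}
\partial_t\hat z^{2n}&=-\mu\,\Cc(t)^*\big(\Cc(t)\hat z^{2n}-Q(t)\big),
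&\hat z^{2n}(0)&=\hat z^{2n-1}(0)\quad\text{if }n\geq1,\\
\partial_t\hat z^{2n+1}&=+\mu\,\Cc(t)^*\big(\Cc(t)\hat z^{2n+1}-Q(t)\big),
&\hat z^{2n+1}(T)&=\hat z^{2n}(T).
\end{align*}
This is the observer of \cite{BS2} written along characteristics, with one
change: the adjoint is taken in $X$. The free dynamics is then isometric, and
every iterate respects the boundary condition at $\rmax{i}$. Let
$e_n=\hat z^{2n}(0)-z$ be the error after $n$ round trips.

\begin{theorem}\label{th:bfn}
Assume that the system is observable with loss $s>0$, and let $\mu>0$. Then
$e_n\to0$ in $X$ for every $e_0\in X$. If $0<k\leq s$ and the components of
$e_0$, extended by zero, belong to $H^k(\R)$, then
\[
\|e_n\|_X\leq C\,n^{-\frac{k}{2s}}\,\|e_0\|_{H^k(\R)},\qquad n\geq1 .
\]
If Lemma~\ref{lem:osc} applies with $d=s$, this is the exact order of the worst
case over such $e_0$.
\end{theorem}

For example, with $s=2$ and $e_0\in H^2(\R)$, the error is $O(n^{-1/2})$. The
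proof combines Haraux's comparison of damped and free outputs \cite{Haraux}
with the usual spectral estimate for the Landweber iteration \cite{EHN}. A
similar passage from weak observability to polynomial decay is found
in~\cite{AT}.

\begin{proof}
Let $S(t,\tau)$, $t\geq\tau$, be the contractive propagator of
$\dot v=-\mu\Cc^*\Cc v$. The backward sweep acts on the error as $S(T,0)^*$.
Thus $e_n=\T^ne_0$, where $\T=S(T,0)^*S(T,0)$ satisfies $0\leq\T\leq1$. For
$v_0\in X$ and $v(t)=S(t,0)v_0$, we have
\[
\langle(1-\T)v_0,v_0\rangle=2\mu\int_0^T\|\Cc(t)v(t)\|_Y^2\dd t
\]
and
\[
v_0-v(t)=\mu\int_0^t\Cc(\tau)^*\Cc(\tau)v(\tau)\dd\tau
=\mu\int_0^tS(t,\tau)\,\Cc(\tau)^*\Cc(\tau)v_0\dd\tau .
\]
The last two identities show that $\Cc(\cdot)v(\cdot)$ and $\Cc(\cdot)v_0$ have
comparable norms in $L^2(0,T;Y)$. With \eqref{eq:obs}, we obtain
\begin{equation}\label{eq:comp}
c\|v_0\|_{-s}^2\leq\langle(1-\T)v_0,v_0\rangle
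\leq C\int_0^T\|\Cc(t)v_0\|_Y^2\dd t .
\end{equation}
Apply this to $v_0=\T^ne_n$. Since $(1-x)x^{2n}\leq1/n$ on $[0,1]$, the
spectral theorem gives $\|\T^ne_n\|_{-s}\leq Cn^{-1/2}\|e_n\|_X$. Interpolating
with $\|\T^ne_n\|_X\leq\|e_n\|_X$, we get
\[
\|e_n\|_X^2=\langle e_0,\T^ne_n\rangle
\leq C\|e_0\|_{H^k(\R)}\|\T^ne_n\|_{-k}
\leq Cn^{-\frac{k}{2s}}\|e_0\|_{H^k(\R)}\|e_n\|_X .
\]
This proves the rate. Convergence for all $e_0\in X$ follows by density, since
$\T$ is a contraction.

For optimality, take $e_0=z^\omega$ from Lemma~\ref{lem:osc}. The inequality
$x^n\geq1-n(1-x)$ and \eqref{eq:comp} give
$\langle e_n,e_0\rangle\geq\|e_0\|_X^2-Cn\omega^{-2s}$. If $\omega$ is a large
enough fixed multiple of $n^{1/(2s)}$, it follows that
\[
\|e_n\|_X\geq\tfrac12\|e_0\|_X\geq c\,n^{-\frac{k}{2s}}\|e_0\|_{H^k(\R)} .\qedhere
\]
\end{proof}

\section{Conclusion}

Under the hypotheses of Theorem~\ref{th:main} or Theorem~\ref{th:two},
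recovering several PSDs from their common CLD costs at most $5/2$ derivatives.
For different shapes with generic smooth growth rates, it costs at most two,
however many shapes are present. By Lemma~\ref{lem:osc}, two derivatives are
already needed for a single non-spherical shape with an interval of trapped
seeds. The constant $\kappa$ comes from a compactness argument and is not
explicit, and our conditions on the characteristics are only shown to be
sufficient. It remains open to estimate $\kappa$ in terms of $T$ and of the
gaps between the speeds, and to characterize all growth rates with a finite
loss.

\end{document}
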